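# Order-Optimal Backlog in Streaming Unsupervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples must be kept in memory when a stream is labeled by $M$ classifiers, each handling one sample per round. We work in the online Dawid–Skene model of Basu et al. (2019), with $K$ classes and bounded i.i.d. arrivals of mean $\lambda$ and variance $\sigma^2$. When the arrival rate is a factor $1+\epsilon$ below capacity, their backlog bound for max-weight scheduling is at least of order $MK^M/\epsilon$. Assuming the same estimation oracle, we give a policy whose time average backlog is at most $(2M+1+\sigma^2/\lambda)/\epsilon+2M$, with no slack in the accuracy threshold. For every $M\ge4$ we construct a two-class instance on which every policy meeting the threshold has backlog of this order, up to an additive term independent of $\epsilon$. In particular, for $\epsilon\le1$ and $O(M)$ arrivals per round, the optimal worst-case backlog is $\Theta(M/\epsilon)$. Finally, we exhibit instances on which max-weight with exact parameters has backlog exponential in $M$, while our policy has backlog $O(M^2)$.

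## 1. Introduction

Labeling services often combine agents of unknown quality and limited speed. Consider a stream of images shared among human reviewers and trained networks. An easy image can be released after one opinion, whereas a hard one needs several. The best agent to ask next depends on the answers received so far, and the image occupies memory while it waits.

Basu et al. (2019) formalized this system and characterized the achievable pairs of arrival rate and accuracy, called the Pareto region. Their main theorem shows that a max-weight policy, aided by an estimation oracle, is stable throughout the interior of this region. The policy keeps one queue for every partial list of labels, and its backlog bound is inversely proportional to the probability of the rarest terminal list. That probability is exponentially small in the number of classifiers.

This leaves open whether operating near capacity requires exponential memory. We show that linear memory suffices, and that it is necessary in the worst case.

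### 1.1. Our Contribution

Let $\epsilon$ be the relative slack in the arrival rate.

1. With known parameters and an initially empty memory, we keep the expected backlog in every round below
$$B:=\frac{2M+1+\sigma^2/\lambda}{\epsilon}+2M\tag{1}$$
(Theorem 4.2). The policy emulates a product-form network with one queue per classifier. It builds on El Gamal et al. (2006); see Section 7 for related work.

2. With unknown parameters and the oracle of Basu et al., we obtain the same bound on the time average backlog (Theorem 5.1). This removes the exponential factor from their main theorem. It also removes their slack in the accuracy threshold.

3. For every $M\ge4$, we construct a two-class instance on which every causal policy meeting the threshold has backlog $\Omega((M+\sigma^2/\lambda)/\epsilon)-O(M+\lambda_{\max})$, where $\lambda_{\max}$ bounds the arrivals per round (Theorem 6.1). This holds even if the policy knows the parameters and observes all queues.

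4. We show that a different policy is needed. On some instances with $\epsilon=\Theta(1/M)$, max-weight with exact parameters has exponential backlog under every tie-breaking rule (Proposition 6.3).

## 2. System Model

### 2.1. Samples and Classifiers

There are $K$ classes and $M$ classifiers. Samples are independent, and each has a true class drawn from a prior $p$. Given true class $k$, the classifiers' labels are independent, and classifier $i$ reports $k'$ with probability $C_i(k,k')$. A *query* reveals one classifier's label for one sample.

**Tuples:** The *tuple* $\ell$ of a sample lists the labels revealed so far. A sample is *fresh* if its tuple is the empty tuple $\emptyset$, and *complete* if all $M$ labels are revealed. We write $\ell\oplus(i,k)$ for $\ell$ extended by label $k$ from classifier $i$. We assume that all tuples have positive probability. Otherwise the bound (2) below is infinite.

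**Posteriors:** Let $acc(\ell,k)$ be the posterior probability of class $k$ given $\ell$, and let $acc^*(\ell)=\max_k acc(\ell,k)$. Let $P(k|i,\ell)$ be the probability that an unqueried classifier $i$ reports $k$, given $\ell$. Conditioned on the whole observed history, the samples remain independent and these probabilities remain valid (Basu et al., 2019, Lemma 3.4 and Corollary 3.5).

### 2.2. System Dynamics

In each round $\tau$, the policy matches samples in memory to classifiers that have not yet labeled them. The labels are revealed, and the policy may release any samples, each with a final label. Then $N^\tau$ fresh samples arrive. The $N^\tau$ are i.i.d. with mean $\lambda>0$ and variance $\sigma^2$, and $N^\tau\le\lambda_{\max}$. Note that $\sigma^2/\lambda\le\lambda_{\max}$.

Initially the memory holds finitely many samples, all fresh. All policies are *causal*: they use only past observations and private randomness.

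## 3. Pareto Region and Routing Plans

### 3.1. Preliminaries and Definitions

**Backlog:** Let $Q(\tau)$ be the number of samples in memory at the start of round $\tau$. The time average backlog is
$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{\tau=1}^T\mathbb E\,Q(\tau).$$

**Threshold Accuracy:** Fix a threshold $\theta>\max_kp(k)$. A *violation* is the release of an incomplete sample with tuple $\ell$ and final label $k$ such that $acc(\ell,k)<\theta$. A policy is *$\theta$-accurate* if the expected number of rounds $\tau\le T$ containing a violation is $o(T)$. A tuple is *terminal* if it is complete or $acc^*(\ell)\ge\theta$.

### 3.2. Characterization by Plans

A *plan* $\pi$ assigns to every non-terminal tuple $\ell$ a distribution $\pi(\cdot|\ell)$ over its unqueried classifiers. Following $\pi$ from $\emptyset$ until a terminal tuple is reached produces a random *route* of classifiers and labels. Let $c_i(\pi)$ be the probability that the route uses classifier $i$. The *capacity* is
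$$\lambda^*(\theta)=\Big(\min_\pi\max_ic_i(\pi)\Big)^{-1}\in[1,M].$$

Theorem 3.6 of Basu et al. describes the Pareto region by a network flow. In terms of the rate $\phi(\ell,i)\ge0$ at which classifier $i$ serves the non-terminal tuple $\ell$, the constraints are as follows. Each classifier has $\sum_\ell\phi(\ell,i)\le1$. At each non-terminal tuple, the outflow $\sum_i\phi(\ell,i)$ is at least the inflow. The inflow is $\lambda$ at $\emptyset$, and each $\phi(\ell,i)$ contributes $\phi(\ell,i)P(k|i,\ell)$ to the inflow at $\ell\oplus(i,k)$.

**Lemma 3.1.** *Such a flow exists if and only if $\lambda\le\lambda^*(\theta)$. Moreover, $\lambda^*(\theta)$ is non-increasing in $\theta$.*

### 3.3. The Previous Guarantee

**$(\alpha,\beta)$ Oracle:** This is an estimator that can be run on $n$ independent complete samples. For large $n$, its estimate of each $acc(\ell,k)$ and each $P(k|i,\ell)$ has error at most $n^{-\alpha}$ with probability at least $1-n^{-\beta}$. Here $\alpha,\beta>0$, and we may take $\alpha\le1$.

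Theorem 4.1 of Basu et al. assumes such an oracle, and assumes that $(1+\epsilon)(\lambda,\theta)$ lies in the Pareto region. It states that their policy is $\theta$-accurate with
$$\bar Q=O\Big(\frac{\max(\lambda^2,M^2)}{\epsilon\,\lambda_{\min}}\Big).\tag{2}$$
Here $\lambda_{\min}$ is at most $\lambda$ times the probability of the rarest terminal tuple.

**Remarks on (2):** All $K^M$ complete tuples are terminal, so $\lambda_{\min}\le\lambda K^{-M}$. Since $\lambda\le M$, the expression in (2) is at least $MK^M/\epsilon$ on every instance. By Lemma 3.1, their hypothesis implies
$$(1+\epsilon)\lambda\le\lambda^*(\theta),\tag{3}$$
which is the only slack that we require.

## 4. Token Based Scheduling

This section treats known parameters. Proofs of all results are in the appendices.

### 4.1. Emulating a Virtual Network

**Virtual Network:** Fix a plan $\pi$ and a rate $r$ with $\rho_i:=rc_i(\pi)<1$ for all $i$. Consider a continuous-time network with one station per classifier. *Tokens* enter as a Poisson process of rate $r$ and follow independent routes generated by $\pi$. Each visit to a station needs one unit of work. Stations work at unit speed under the preemptive-resume last-come-first-served discipline.

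We use the product-form theorem for this network (Kelly, 1979, Section 3.3; Barbour, 1976, for general service times). It gives an explicit stationary law under which the numbers $Y_i$ of tokens at the stations are independent, with
$$\mathbb P(Y_i=j)=(1-\rho_i)\rho_i^j.\tag{4}$$
Given these numbers, the tokens' routes and positions along them are independent, with probabilities proportional to their arrival rates at the station. The remaining work amounts are independent and uniform on $(0,1)$.

**Description:** A sample waits until it is attached to a token, and then follows that token. Round $s=0,1,\dots$ corresponds to the virtual interval $[s,s+1]$.

> **Algorithm 1: Token Emulation**
>
> Start the virtual network in its stationary law. Declare all initial tokens to be *dummies*. In round $s$:
>
> 1. Advance the virtual network to time $s$. Attach each newly entered token to the oldest unattached sample. If there is none, the token is a dummy.
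> 2. Route attached tokens by $\pi$, using their samples' labels. Route dummies by $\pi$, using labels simulated from $P$.
> 3. For each $i$, consider the visits of attached tokens to station $i$ that have begun and whose label is uncollected. Classifier $i$ labels the sample of the most recent one.
> 4. Release each sample whose tuple is terminal, with its most probable class. Its token stays in the network until its last visit ends.

### 4.2. Analysis of Algorithm 1

A token's next station depends on a label that the real system must collect. The next lemma shows that this label is always available in time. Let $Y(s)$ be the number of tokens at time $s$, and let $F(s)$ be the number of unattached samples after step 1.

**Lemma 4.1.** *If a visit of an attached token begins at time $a$ and ends at time $d$, its label is collected in one of the rounds $\lceil a\rceil,\dots,\lceil d\rceil-1$. Consequently, Algorithm 1 is causal, it schedules a matching in each round, and $Q(s)\le F(s)+Y(s)$.*

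**Theorem 4.2.** *Suppose that (3) holds for some $\epsilon>0$ and that the memory is initially empty. With an optimal plan and $r=(\lambda+\lambda^*(\theta))/2$, Algorithm 1 commits no violations, and $\mathbb E\,Q(s)\le B$ in every round $s$.*

## 5. Learning the Plan

With unknown parameters, the dummies must be simulated from an estimated model. Their routes then differ in law from those of real samples, and the product form is lost. We therefore use epochs that are long enough to amortize restarts, but too short for the estimation error to be detectable.

> **Algorithm 2: Token Emulation with Learning**
>
> For epoch $n=1,2,\dots$, put $L_n=\lceil n^{\alpha/4}\rceil$ and do the following.
>
> 1. **Explore.** Wait until the memory is nonempty. Pass the oldest sample through all classifiers, one per round, and release it.
> 2. **Estimate.** Form $\lfloor\sqrt n\rfloor$ disjoint batches of $\lfloor\sqrt n\rfloor$ explored samples, and run the oracle independently on each. Let $\widehat{acc}$ and $\hat P$ be the entrywise medians, with $\hat P$ projected onto probability vectors. Let $\hat\lambda$ be the mean number of arrivals in the first $n$ rounds.
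> 3. **Plan.** Declare a nonempty tuple terminal if it is complete or $\max_k\widehat{acc}(\ell,k)\ge\theta-1/L_n$. Compute an optimal plan and the capacity $\hat\lambda^*$ of this estimated model. Put $r_n=(\hat\lambda+\hat\lambda^*)/2$ if $\hat\lambda<\hat\lambda^*$, and $r_n=1/2$ otherwise.
> 4. **Serve.** Run Algorithm 1 for $L_n$ rounds, with a new virtual network, the estimated model and rate $r_n$.
> 5. **Clear.** Detach all samples. Complete and release those that have at least one label, using one query per round.

Our main result is the following.

**Theorem 5.1.** *Suppose that $(1+\epsilon)\lambda\le\lambda^*(\theta)$ for some $\epsilon>0$, and that an $(\alpha,\beta)$ oracle is available. Algorithm 2, which is given only $M$, $K$, $\theta$, $\alpha$ and the oracle, satisfies*
$$\bar Q\le\frac{2M+1+\sigma^2/\lambda}{\epsilon}+2M.$$
*The expected number of violations over the infinite horizon is finite. In particular, the policy is $\theta$-accurate.*

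**Remarks on Theorem 5.1:** The bound does not involve $K$, the confusion matrices or the oracle's exponents. Step 3 lowers the threshold rather than raising it, which is why no slack in $\theta$ is needed.

Like (2), the guarantee concerns the long run, and the length of the learning transient depends on the instance. Step 3 solves a linear program with up to $M(K+1)^M$ variables once per epoch. We do not claim that planning takes polynomial time.

## 6. Lower Bounds

A policy could hope to beat (1) by diverting samples from busy classifiers to idle ones. We construct an instance in which this wastes capacity. The first label places a sample at one of $\Theta(M)$ nearby posteriors, and each posterior has its own specialist that resolves it in one query.

**Theorem 6.1.** *For every $M\ge4$ there is an instance with $K=2$ and the following property. For every $\theta\in[\frac34-\frac1{50M},\frac34]$, the capacity is $\lambda^*(\theta)=M-\lfloor M/4\rfloor$. For every such $\theta$, every $\epsilon>0$ and every arrival law with mean $\lambda=\lambda^*(\theta)/(1+\epsilon)$, every $\theta$-accurate policy satisfies*
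$$\bar Q\ge\frac{M+\sigma^2/\lambda}{3000\,\epsilon}-M-2\lambda_{\max}.$$

**Remarks on Theorem 6.1:** The instance is well conditioned in the sense of Assumption 5.1 of Basu et al. Its prior and confusion entries are at least $0.1$, and each diagonal entry exceeds the other entry in its row by at least $0.08$. If $\theta=\frac34-\frac1{50M}$ and $\epsilon\le\frac1{50M}$, it also satisfies their stronger slack hypothesis.

**Corollary 6.2.** *Let $M\ge4$, $\epsilon\in(0,1]$ and $\lambda_{\max}\le CM$ for a fixed $C\ge1$. The optimal backlog of a $\theta$-accurate policy, in the worst case over instances satisfying (3), is $\Theta(M/\epsilon)$. This holds both with known parameters and with an oracle. The implied constants depend only on $C$.*

**Max-weight:** Let $Q_\ell$ count the samples with tuple $\ell$. The scheduling rule of Basu et al. gives weight
$$Q_\ell-\sum_kP(k|i,\ell)\,Q_{\ell\oplus(i,k)}$$
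to assigning classifier $i$ to a sample with tuple $\ell$, and weight zero to idling. It chooses a matching of maximum weight and releases samples as soon as they are terminal.

**Proposition 6.3.** *For every odd $M\ge3$ there is a two-class instance with $\epsilon=1/(100(M-2))$, $\lambda_{\max}=2M$ and $(1+\epsilon)\lambda\le\lambda^*((1+\epsilon)\theta)$ on which this rule, with exact parameters and any tie-breaking, has*
$$\bar Q\ge\tfrac16(3/2)^{M/2}.$$

On the same instance, $B=O(M^2)$.

## 7. Related Work

The model, the Pareto region and the oracle are due to Basu et al. (2019), building on Dawid & Skene (1979). They derive an oracle from the spectral method of Zhang et al. (2014); we take it as a hypothesis, as their main theorem does. Massoulié & Xu (2016) and Shah et al. (2017) study the capacity of related expert systems in which inspections can be repeated. Vaze & Rathod (2021) treat a utility objective in a streaming model with unknown confusion matrices.

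The closest work on backlog is that of Guo et al. (2026). They observe that routing by observed labels yields a product-form network, and they optimize its holding cost. Their setting has known parameters, Poisson arrivals, continuous-time servers and policies that ignore queue lengths. Our upper bound covers slotted service, bursty arrivals and unknown parameters, and our lower bound covers all causal policies.

The discrete-time emulation of last-come-first-served networks comes from El Gamal et al. (2006), and was developed further by Jagabathula & Shah (2008). Lemma 4.1 adapts their argument to routes that are revealed by service. Shah et al. (2014) emulate product-form networks to obtain optimal queue-size scaling in switches, and discuss the conversion of general arrivals to Poisson arrivals. Taking medians to boost an estimator is also classical (Jerrum et al., 1986).

Stolyar (2011) studies the build-up of queues along a long route under back-pressure, and Walton (2014) notes that back-pressure can require exponentially many queues. Proposition 6.3 shows that in the present model the backlog itself can be exponential.

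## A. Proofs for Sections 3 and 4

We abbreviate $\lambda^*(\theta)$ to $\lambda^*$.

### A.1. Proof of Lemma 3.1

For a plan $\pi$, let $h(\ell)$ be the probability that the route reaches $\ell$. If $\lambda c_i(\pi)\le1$ for all $i$, then $\phi(\ell,i)=\lambda h(\ell)\pi(i|\ell)$ is a feasible flow.

Conversely, given a flow, take $\pi(\cdot|\ell)$ proportional to $\phi(\ell,\cdot)$, and arbitrary where the outflow vanishes. By induction on the number of labels in $\ell$, the quantity $\lambda h(\ell)$ is at most the inflow at $\ell$, and hence $\lambda h(\ell)\pi(i|\ell)\le\phi(\ell,i)$. Summing over $\ell$ gives $\lambda c_i(\pi)\le1$.

Finally, lowering $\theta$ enlarges the terminal set. Stopping a plan earlier cannot increase any $c_i$. ∎

### A.2. Proof of Lemma 4.1

For the analysis, fix all labels and random choices in advance, so that the virtual network is defined for all time. Simultaneous visits, if any, are ordered in the same way by the station and the classifier.

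Suppose that a visit $v$, beginning at $a$ and ending at $d$, is passed over in rounds $\lceil a\rceil,\dots,\lceil a\rceil+k-1$. In these rounds the classifier serves distinct visits $v_1,\dots,v_k$, all more recent than $v$. The visit $v_j$ begins by time $\lceil a\rceil+j-1<a+j$.

We claim that $d\ge a+j+1$ for $0\le j\le k$. The case $j=0$ holds because $v$ needs one unit of work. If $d\ge a+j$, then $v_1,\dots,v_j$ all begin while $v$ is present. Each receives a full unit of work before $v$ ends, so $d\ge a+j+1$. This proves the claim. Hence $\lceil a\rceil+k\le\lceil d\rceil-1$, which is the first assertion.

It follows that every attached visit ending by an integer time $s$ has its label collected before round $s$. This has three consequences.

- Advancing the network to time $s$ requires no unknown label, so the algorithm is causal.
- Each sample has at most one begun visit with an uncollected label, so the schedule is a matching.
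- If a token has left by time $s$, so has its sample. Hence $Q(s)\le F(s)+Y(s)$. ∎

### A.3. Proof of Theorem 4.2

Samples leave only at terminal tuples and with their most probable class, so there are no violations.

Attachment depends only on sample arrivals and token entry times. Given these, the routes of all entering tokens are i.i.d., whether the tokens are attached or not. The virtual network is therefore stationary, and (4) gives
$$\mathbb E\,Y(s)\le\frac{Mr}{\lambda^*-r}.\tag{5}$$

Let $A_s\sim\mathrm{Poisson}(r)$ count the tokens entering in $(s,s+1]$. Then
$$F(s+1)=(F(s)+N^s-A_s)^+.\tag{6}$$
Squaring, taking expectations and summing gives, for any $F(0)$ and any $r>\lambda$,
$$\sum_{s<L}\mathbb E\,F(s)\le\frac{F(0)^2}{2(r-\lambda)}+L\,\frac{\sigma^2+r+(r-\lambda)^2}{2(r-\lambda)}.\tag{7}$$

If $F(0)=0$, then $F(s)$ has the law of the running maximum of a random walk. Thus $\mathbb E\,F(s)$ is non-decreasing, and it is at most the coefficient of $L$ in (7).

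At the midpoint $r$, we have $\lambda^*-r=r-\lambda\in[\epsilon\lambda/2,\,M/2]$. Therefore
$$\frac{Mr}{\lambda^*-r}+\frac{\sigma^2+r+(r-\lambda)^2}{2(r-\lambda)}\le\frac{2M}{\epsilon}+M+\frac{1+\sigma^2/\lambda}{\epsilon}+\frac12+\frac M4\le B.\tag{8}$$
Lemma 4.1 completes the proof. ∎

## B. Proof of Theorem 5.1

Put $r=(\lambda+\lambda^*)/2$. In this section, asymptotic notation refers to $n\to\infty$. Its constants are deterministic and may depend on the instance.

**Step 1: Good epochs.** The explored samples are i.i.d., since each is chosen while fresh. For large $n$, each batch estimate has error at most $2n^{-\alpha/2}$ with probability at least $3/4$. Apply Hoeffding's inequality to the medians and to $\hat\lambda$, and take a union bound over the finitely many entries. Outside an event of probability $e^{-\Omega(\sqrt n)}$,

- all entries of $\widehat{acc}$ and $\hat P$ have error $O(n^{-\alpha/2})$;
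- $|\hat\lambda-\lambda|\le n^{-1/4}$.

Call epoch $n$ *good* when these bounds hold. This event is determined by the history $\mathcal H_n$ at the start of its service phase.

Consider a good epoch with $n$ large. Since $n^{-\alpha/2}=o(1/L_n)$, every terminal tuple is declared terminal. Conversely, $\widehat{acc}(\ell,k)\ge\theta-1/L_n$ implies $acc(\ell,k)\ge\theta-2/L_n$. There are finitely many pairs $(\ell,k)$, so for large $n$ this implies $acc(\ell,k)\ge\theta$. Thus the declared terminal set is correct and the epoch has no violations.

Any epoch has at most $ML_n$ violations. Summing over the bad epochs and the finitely many early ones shows that the expected total is finite.

The loads $c_i$ are jointly continuous in the plan and the kernel $P$, and the set of plans is compact. Hence $\hat\lambda^*=\lambda^*+o(1)$ and $r_n=r+o(1)$ on good epochs.

**Step 2: Change of measure.** Condition on $\mathcal H_n$ in a good epoch with $n$ large. Compare the true law of the service phase with the law under which real queries are also answered according to $\hat P$. The phase reveals at most $ML_n$ real labels, and $P$ is positive. The likelihood ratio is therefore at most
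$$\big(1+O(n^{-\alpha/2})\big)^{ML_n}=1+o(1).$$

By Lemma 4.1, the variables $Y(0),\dots,Y(L_n)$ are determined by these labels, the arrivals and the policy's randomness. Under the comparison law, all entering tokens have i.i.d. routes, so the virtual network is stationary. Applying (4) there and transferring to the true law gives, for $0\le s\le L_n$,
$$\mathbb E[Y(s)\mid\mathcal H_n]\le\frac{Mr}{\lambda^*-r}+o(1),\qquad\mathbb E[Y(s)^3\mid\mathcal H_n]=O(1).\tag{9}$$
The recursion (6) does not involve labels, so (7) holds under the true law with rate $r_n$.

**Step 3: Breaks.** Let $F_n$ be the backlog at the start of service phase $n$. All these samples are fresh. The *break* after this phase consists of clearing and the next exploration. Let $W_n$ be the sum of $Q(\tau)$ over the phase and its break.

If $R$ samples need clearing, then $R\le\min(Y(L_n),ML_n)$. The break has at most $M(R+1)$ rounds that start with a nonempty memory, and it receives at most $\lambda_{\max}(M(R+1)+1)$ arrivals. Since $L_n\le n$, we obtain the deterministic bounds
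$$F_n=O(n^2),\qquad W_n=O(n^3).\tag{10}$$

Now take a good epoch with $n$ large. Put $\delta=(r-\lambda)/3$, so that $r_n\ge\lambda+2\delta$. Unrolling (6) gives
$$F(L_n)\le(F_n-\delta L_n)^++G,\qquad G=\max_{0\le j\le L_n}\sum_{s=j}^{L_n-1}(N^s-A_s+\delta).$$
The variable $G$ is stochastically dominated by the all-time maximum of a fixed random walk whose steps have mean $-\delta$ and are bounded above. That maximum has an exponential tail. Define
$$Z_n=G+Y(L_n)+\lambda_{\max}\big(M(Y(L_n)+1)+1\big).$$
By (9), $\mathbb E[Z_n^3\mid\mathcal H_n]\le\kappa^3$ for a constant $\kappa$.

Both $F_{n+1}$ and the backlog throughout the break are at most $(F_n-\delta L_n)^++Z_n$. The break therefore contributes at most $Z_n(F_n+Z_n)$ to $W_n$. Combining this with (7), (8) and (9) gives
$$\mathbb E[W_n\mid\mathcal H_n]\le(B+o(1))L_n+O(1+F_n^2).\tag{11}$$

**Step 4: Summation.** Once $\delta L_n\ge\kappa+1$, Minkowski's inequality gives, on good epochs,
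$$\mathbb E[F_{n+1}^3\mid\mathcal H_n]\le\max(F_n-1,\kappa)^3\le F_n^3-F_n^2+\kappa^3.$$
By (10) and Step 1, bad epochs contribute summable terms to this inequality and to (11). Telescoping yields $\sum_{n\le J}\mathbb E F_n^2=O(J)$. Since $L_n\to\infty$, it follows that
$$\sum_{n\le J}\mathbb E\,W_n\le(B+o(1))\sum_{n\le J}L_n.$$

Given $T$, let $J$ be the least integer with $\sum_{n\le J}L_n\ge T$. This sum is $(1+o(1))T$, and service phase $J$ ends no earlier than round $T$. The first exploration contributes only $O(1)$ to the summed backlog. Hence $\bar Q\le B$. ∎

## C. Proofs for Section 6

The *rate* of a quantity is its expected total over the first $T$ rounds, divided by $T$, in the limit $T\to\infty$. When $\bar Q<\infty$, we pass to one subsequence of $T$ along which the finitely many rates used below all exist. We write $\bar X$ for the rate of a process $X$.

### C.1. Two Lemmas

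**Lemma C.1.** *If a policy is $\theta$-accurate and $\bar Q<\infty$, then $\mathbb E\,Q(T)=o(T)$ and violations have rate zero.*

*Proof.* Fix an integer $A$. In expectation, only $O(T)/A$ samples spend at least $A$ of the first $T$ rounds in memory. Apart from these and the initial samples, at most $A\lambda_{\max}$ samples are present in any round. Thus, up to an additive constant,
$$\mathbb E\,Q(T)\le A\lambda_{\max}+O(T)/A,$$
and the expected number of violations by round $T$ is at most $A\lambda_{\max}\cdot o(T)+O(T)/A$. Divide by $T$, let $T\to\infty$, and then let $A\to\infty$. ∎

**Lemma C.2.** *Let $X(\tau)\ge0$ satisfy $X(\tau+1)\le X(\tau)+\zeta_\tau+U_\tau$, where $U_\tau\ge0$ has rate at most $u>0$. Suppose that $|\zeta_\tau|\le b$ and that, given the past, $\zeta_\tau$ has mean zero and variance $v$. Then $\bar X\ge v/(4u)-2b$.*

*Proof.* We may assume $v>0$. Put $h=v/(2u)$ and $f(x)=((h-b-x)^+)^3$. This function is non-increasing and twice continuously differentiable. It satisfies $|f'|\le3h^2$ on $[-b,\infty)$ and $f''(x)\ge6(h-b-x)$. Hence
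$$f(X(\tau+1))\ge f(X(\tau)+\zeta_\tau)-3h^2U_\tau.$$
By Taylor's theorem, the conditional mean of $f(X(\tau)+\zeta_\tau)$ is at least $f(X(\tau))+3v(h-2b-X(\tau))$. Since $f$ is bounded on $[0,\infty)$, averaging over $\tau$ gives
$$v(h-2b-\bar X)\le h^2u.$$
Substituting the value of $h$ proves the lemma. ∎

### C.2. Proof of Theorem 6.1

**The instance.** Write $M=4m+q$ with $0\le q\le3$, and put $\mu=3m+q$. The classes are $0$ and $1$, with $p(1)=0.7$. For $g=1,\dots,m$, let
$$\gamma_g=\frac12+\frac g{100m},\qquad o_g=\frac{\gamma_g}{1-\gamma_g}\in(1,1.041).$$
Group $g$ has three *screeners* and one *specialist*. There are also $q$ *experts*. Their error probabilities are as follows.

| Classifier | Reports 1 on class 0 | Reports 0 on class 1 |
|---|---|---|
| Screener of group $g$ | $1-10(1-\gamma_g)/9$ | $10\gamma_g/21$ |
| Specialist $g$ | $(3o_g-1)/8$ | $(3-o_g)/(8o_g)$ |
| Expert | $0.1$ | $0.1$ |

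Let $H=\theta/(1-\theta)\in(2.9,3]$. An incomplete tuple is non-terminal exactly when its posterior odds for class 1 lie in $(1/H,H)$. Since $\theta\ge\frac34-\frac1{200m}$, direct calculation gives
$$\frac3H\le1+\frac{2.7}{100m}<1+\frac{3.9}{100m}\le\frac{o_{g+1}}{o_g}.\tag{12}$$

A sample has *type $g$* if its only label is a $0$ from a screener of group $g$. We record four facts.

(a) On a fresh sample, a screener of group $g$ reports $0$ with probability exactly $1/3$, and the odds become $o_g$. Otherwise the posterior is $1.05-\gamma_g/2>3/4$, which is terminal. An expert makes a fresh sample terminal with certainty.

(b) Specialist $g$ multiplies the odds by $3/o_g$ or by $1/(3o_g)$. It therefore makes a type $g$ sample terminal with certainty.

(c) On a fresh sample, a specialist reports $0$ with probability at least $0.7\cdot0.235+0.3\cdot0.734>3/8$. The odds become $7/(9o_g)$, which is non-terminal.

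(d) A screener, or a specialist $g'\ne g$, leaves a type $g$ sample non-terminal with probability at least $1/3$. Indeed, a screener multiplies the odds by a factor in $[0.42,1.72]$, so both outcomes are non-terminal. Specialist $g'$ produces odds $3o_g/o_{g'}$ or $o_g/(3o_{g'})$. Each has probability at least $1/3$, and one is non-terminal by (12).

**Capacity.** Choose the first classifier uniformly among the $\mu$ screeners and experts, and send type $g$ samples to specialist $g$. By (a) and (b), every load is $1/\mu$. Thus $\lambda^*\ge\mu$.

Conversely, by (a) and (c), any first query not made by an expert requires a second query with probability at least $1/3$. An optimal plan run at rate $\lambda^*$ therefore makes at least $\lambda^*+(\lambda^*-q)/3$ queries per round. This is at most $M$, so $\lambda^*\le\mu$.

**Wasted queries.** Fix a $\theta$-accurate policy with $\bar Q<\infty$, and put $\Delta=\mu-\lambda=\epsilon\lambda$. Define the following rates:

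- $a$, $w$ and $x$ for queries of fresh samples by screeners, specialists and experts, respectively;
- $y$ for queries of typed samples by their own specialists;
- $z$ for all other queries of typed samples.

By Lemma C.1, non-terminal samples are queried again, apart from exceptions of rate zero. Hence
$$a+w+x=\lambda,\qquad y+z=a/3.$$

By (a) and (c), second queries have rate at least $a/3+3w/8$. Experts account for at most $q-x$ of the rate $z$. By (d), third queries therefore have rate at least $(z-q+x)/3$. There are at most $M$ queries per round, so
$$M\ge\lambda+\frac a3+\frac{3w}8+\frac{z-q+x}3=\frac{4\lambda-q}3+\frac w{24}+\frac z3.$$
This rearranges to $w+8z\le32\Delta$. Consequently,
$$\mu-a-x=\Delta+w\le33\Delta,\qquad m-y=\frac{3m-a}3+z\le\frac{\Delta+w}3+z\le11\Delta.\tag{13}$$

**Typed samples.** Let $X_g(\tau)$ count the type $g$ samples. Let $\xi_\tau$ count the zeros reported on fresh samples by the screeners of group $g$. For each of these screeners that is not given a fresh sample, add an independent Bernoulli$(1/3)$ variable to $\xi_\tau$. Given the past, $\xi_\tau$ is Binomial$(3,1/3)$.

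Let $U_\tau$ indicate that specialist $g$ is not given a type $g$ sample, and let $u_g$ be its rate. Then
$$X_g(\tau+1)\le X_g(\tau)+(\xi_\tau-1)+U_\tau.$$
Lemma C.2, with $v=2/3$ and $b=2$, gives $\bar X_g\ge1/(6u_g)-4$. Here $u_g>0$, since otherwise the lemma would force $\bar Q=\infty$. We have $\sum_gu_g=m-y\le11\Delta$. By convexity,
$$\sum_g\bar X_g\ge\frac{m^2}{66\Delta}-4m\ge\frac M{3000\,\epsilon}-M,$$
where we used $\Delta\le6m\epsilon$ and $M\le7m$.

**Fresh samples.** Let $X_0(\tau)$ count the fresh samples, and let $D_\tau\le\mu$ of them be given to screeners or experts. Then
$$X_0(\tau+1)\le X_0(\tau)+(N^\tau-\lambda)+(\mu-D_\tau).$$
By (13) and Lemma C.2,
$$\bar X_0\ge\frac{\sigma^2}{132\,\epsilon\lambda}-2\lambda_{\max}.$$
Fresh and typed samples are disjoint, so adding the two bounds proves the theorem. ∎

### C.3. Proof of Corollary 6.2

The upper bound follows from Theorem 5.1 and $\sigma^2/\lambda\le CM$. Known parameters provide an exact oracle.

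For the lower bound, use the instance of Theorem 6.1. Every arriving sample is counted in memory at least once, so $\bar Q\ge\lambda\ge3M/8$. The theorem then gives
$$\frac M{3000\,\epsilon}\le\bar Q+(1+2C)M\le\Big(1+\tfrac83(1+2C)\Big)\bar Q.\qquad∎$$

### C.4. Proof of Proposition 6.3

**The instance.** Put $m=M-2$ and $\eta=1/(2m)$. There are two equally likely classes, written $\pm1$, and all classifiers are symmetric. Two *strong* classifiers have accuracy $3/4$, so each changes the log-odds by $\pm\ln3$. The other $m$ are *weak* and change the log-odds by $\pm\eta$. Their accuracy is below $2/3$.

Let $\theta$ have log-odds $\ln3-\eta/2$, and let $\lambda=2/(1+\epsilon)$. In each round, $2M$ samples arrive with probability $\lambda/(2M)$, and none arrive otherwise.

One strong label gives accuracy $3/4$, so $\lambda^*(3/4)\ge2$. The logistic function has slope at least $3/16$ on $[0,\ln3]$, so $3/4-\theta\ge3\eta/32>\epsilon$. This verifies the slack hypothesis. We may assume $\bar Q<\infty$.

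**Weak classifiers are mostly idle.** Weak labels alone change the log-odds by at most $1/2$, so every sample needs a strong label. Let $w$ be the rate of samples whose first query is weak.

Given the class, the successive weak labels of such a sample are i.i.d. Extend them to a sequence of length $m$, with partial sums $S_1,\dots,S_m$. By the ballot theorem, given $S_m$, no partial sum vanishes with probability $|S_m|/m$. This is at least $1/m$, because $m$ is odd. Given the class and the weak labels, the first strong label equals $-S_1$ with probability at least $1/4$.

If both events occur, then with one strong label the absolute log-odds never exceed $\ln3-\eta$. The sample thus needs both strong classifiers. By Lemma C.1, $\lambda+w/(4m)\le2$, and hence
$$w\le8m\epsilon=0.08.$$

A sample whose first query is strong leaves at once. Each weak classifier is therefore busy at rate at most $w$. By Markov's inequality, rounds with more than $m/2$ busy weak classifiers have rate at most $0.16$.

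**The fresh queue is often long.** Each batch of arrivals raises $(Q_\emptyset-M)^+$ by at least $M$. By Lemma C.1, its decreases have rate at least $\lambda/2$. They occur only in rounds that start with $Q_\emptyset>M$. In such a round, the decrease is at most two plus the number of weak first queries. These rounds therefore have rate at least $(\lambda/2-w)/2\ge0.45$.

It follows that rounds with $Q_\emptyset>M$ and at least $m/2$ idle weak classifiers have rate at least $1/4$.

**Idleness forces a large backlog.** Consider such a round, and let $b_\ell$ count the matched samples with tuple $\ell$. For an idle classifier $i$ that does not appear in $\ell$,
$$Q_\ell\le b_\ell+\sum_kP(k|i,\ell)\,Q_{\ell\oplus(i,k)}.$$
Indeed, either $Q_\ell=b_\ell$, or some sample with tuple $\ell$ is unmatched. In the latter case its edge to $i$ has non-positive weight, since the matching has maximum weight.

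Starting from $\emptyset$, iterate this inequality along $j\ge m/2$ idle weak classifiers. The terms $b_\ell$ contribute at most $M$ in total. Each tuple reached after $j$ steps has probability at most $(2/3)^j$. Hence
$$M+1\le Q_\emptyset\le M+(2/3)^jQ(\tau),$$
so $Q(\tau)\ge(3/2)^{m/2}$ in every such round. Therefore $\bar Q\ge\frac14(3/2)^{m/2}=\frac16(3/2)^{M/2}$. ∎
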